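# Sum-of-squares chordal decomposition in both rows and variables, with size-independent degrees on the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m\times m$ polynomial matrices in $n$ variables whose rows and variables interact along a chordal graph. First, we determine the graphs for which every matrix that is positive definite on $[-1,1]^n$ splits into weighted sum-of-squares (SOS) matrices supported on cliques: no two nonadjacent variables may lie on a cycle whose other vertices are rows. Second, we give a different sparse certificate that exists for positive definite matrices with any chordal pattern, on Archimedean sets whose local constraints are consistent. It rests on a set of $O(1/\varepsilon)$ numbers that tests semidefiniteness in every dimension to accuracy $\varepsilon$, relative to absolute row sums. This cardinality is optimal. On the cube, for fixed degree, clique size and relative accuracy, we obtain semidefinite programs of size linear in $m+n$ with blocks of bounded order. Finally, we prove that the sparse Schmüdgen-type hierarchy for minimizing a polynomial on the cube is exact at an order independent of the number of variables, provided the objective grows quadratically away from its minimizer (linearly at active bounds) with relative constant $\varepsilon$. For fixed degree at least three, the worst-case order of an exact certificate is $\exp(\Theta(\varepsilon^{-1/2}))$. Both linear-size conclusions extend to graphs that exclude a fixed minor.

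## 1 Introduction

Stability, contraction and convexity conditions for networked systems lead to problems of the form

$$
B^*:=\inf_{\lambda\in\Lambda} b(\lambda)\quad\text{s.t.}\quad P(x,\lambda)\succeq0\quad\forall x\in\mathcal K. \tag{1.1}
$$

Here $b$ and $\Lambda$ are convex, $\mathcal K\subset\mathbb R^n$ is semialgebraic, and $P$ is a symmetric $m\times m$ matrix that is polynomial in $x$ and affine in $\lambda$. In a network, both $m$ and $n$ grow with the number of subsystems, while each term of $P$ involves few rows and few variables.

The Positivstellensatz of Scherer and Hol [1] approximates (1.1) by semidefinite programs (SDPs) with blocks of order $m\binom{n+\nu}{\nu}$, where $2\nu$ is the degree of the certificate. Two kinds of sparsity reduce this cost. Zheng and Fantuzzi [2], extending a theorem of Agler et al. [3], proved that the factor $m$ can be replaced by a clique size when the entries of $P$ have a chordal pattern. Their blocks still involve all $n$ variables. For $m=1$, correlative sparsity [4–6] replaces $n$ by a clique size.

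A network requires both reductions at once. However, Miller, Wang and Guo [7] showed that the correlatively sparse Positivstellensatz is false for matrices. Guo [8] recently recovered it under a pointwise commutation hypothesis. This leaves the question of whether general jointly sparse matrix inequalities have certificates whose blocks stay bounded as the network grows.

We answer this question for matrices that have a fixed relative margin of positivity on the cube. We first characterize the chordal patterns for which the direct combination of the two reductions is complete on the cube (Theorem 2.1). We then give a certificate that is complete for all chordal patterns, on Archimedean sets with consistent local constraints (Theorem 2.2). On the cube, its degree depends only on the degree and the margin of $P$. For fixed degree, clique size and accuracy, this approximates the constraint in (1.1) by an SDP of linear size (Theorem 3.1).

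The same method gives a result for scalar polynomials. Under a uniform growth condition, the sparse Schmüdgen-type hierarchy on the cube is *exact* at an order that does not depend on the dimension, and we find the worst-case dependence of this order on the growth constant (Theorem 4.1). Table 1 places these results in context.

**Table 1.** Sparse certificates for chordal patterns.

| Problem | Earlier work | This work |
|---|---|---|
| Clique-wise SOS matrices | Complete if all variables are shared [2] or $m=1$ [5]; incomplete in general [7] | Characterization on the cube (Theorem 2.1) |
| Correlatively sparse matrices | Complete under commutation [8] | No commutation, consistent local constraints (Theorem 2.2) |
| Exactness for polynomials | Dense hierarchy [9, 10]; criteria for sparse exactness [11] | Dimension-free order on the cube under uniform growth (Theorem 4.1) |

The obstacle in both problems is that the polynomial to be certified has zeros. Scalarizing a matrix inequality gives $y^{\mathsf T}P(x)y$, which vanishes at $y=0$. One can normalize $\|y\|=1$, but the known error bounds for sparse scalar problems [12, 13] scale with the total size of the data. That size grows with the network, while the smallest eigenvalue does not. Rational certificates for positive definite sparse forms are also available [14], but we know of no size-independent degree bound for them.

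We avoid the normalization by splitting a vector according to the magnitudes of its entries, using a cutoff that varies slowly on a logarithmic scale. The splitting acts on each coordinate separately, so it respects every sparsity pattern. It adapts IMS localization [15] and is related to the threshold and dyadic rounding arguments of spectral graph theory [16, 17]. We also use the elimination argument of [6], the polynomial kernel method [12, 18, 19], and Baker's shifting technique [20].

Section 2 states the decomposition theorems and Section 3 applies them to (1.1). Section 4 treats scalar polynomials. The main proofs are in Section 5, and Section 6 concludes. An auxiliary lemma is proved in the appendix.

## 2 Chordal decomposition in rows and variables

### 2.1 Joint sparsity and chordal graphs

Let $\mathcal G$ be a graph whose vertices are the $m$ rows and the $n$ variables. We identify row $i$ with a scalar variable $y_i$. A symmetric polynomial matrix $P$ has *pattern* $\mathcal G$ if each monomial of $y^{\mathsf T}P(x)y$ is supported on a clique of $\mathcal G$.

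Write the maximal cliques as $\mathcal C_k\cup\mathcal I_k$ for $k=1,\dots,t$, where $\mathcal C_k$ consists of rows and $\mathcal I_k$ of variables. Let $\omega$ be the largest clique size, and let $E_k$ be the matrix with $E_ky=y_{\mathcal C_k}$. Then $P$ has pattern $\mathcal G$ exactly when

$$
P(x)=\sum_{k=1}^t E_k^{\mathsf T}P_k(x_{\mathcal I_k})E_k \tag{2.1}
$$

for some symmetric polynomial matrices $P_k$.

Unless stated otherwise, $\mathcal G$ is chordal. We use the following standard facts [21]. There are at most $m+n$ maximal cliques. They can be arranged in a *clique tree*, in which the cliques containing any given vertex form a subtree. If $\mathcal G$ is not complete, then some clique, possibly empty, separates it.

Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$. A *row bound* for $P$ is a matrix $D=\operatorname{diag}(D_1,\dots,D_m)\succ0$ with $\sum_j\|P_{ij}\|_1\le D_i$ for every $i$. Given a row bound, we say that $P$ has *margin* $\varepsilon>0$ if

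$$
P(x)\succeq\varepsilon D\qquad\forall x\in[-1,1]^n .
$$

Necessarily $\varepsilon\le1$. For example, if the rows have coefficient sums at most one, then $\varepsilon$ can be any positive lower bound on the smallest eigenvalue. Throughout, $d\ge1$ bounds the total degree.

For a set $\mathcal I$ of variables, $\mathcal Q_\nu(\mathcal I)$ denotes the cone of sums

$$
\sum_{J\subseteq\mathcal I}S_J(x_{\mathcal I})\prod_{j\in J}(1-x_j^2),
$$

where each $S_J$ is an SOS matrix and each summand has degree at most $2\nu$ *in each variable*. The matrix size, possibly one, will be clear from the context. For $s\times s$ matrices, membership is an SDP with $2^{|\mathcal I|}$ blocks of order at most $s(\nu+1)^{|\mathcal I|}$.

By the Markov–Lukács theorem, $\mathcal Q_\nu(\mathcal I)$ contains every product $S(x_{\mathcal I})\prod_{j\in\mathcal I} p_j(x_j)$ of degree at most $2\nu$ in each variable in which $S$ is SOS and each $p_j$ is nonnegative on $[-1,1]$.

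### 2.2 Decomposition into SOS matrices

The direct way to exploit both kinds of sparsity is to seek

$$
P(x)=\sum_{k=1}^tE_k^{\mathsf T}S_k(x_{\mathcal I_k})E_k \tag{2.2}
$$

with each $S_k$ positive semidefinite (PSD) on the cube. As observed in [7], this can fail. The following instance uses a pair of matrices familiar from the matrix cube problem [22].

**Example 2.1.** The matrix

$$
P(x)=\begin{bmatrix}\frac32+x_1&x_2\\ x_2&\frac32-x_1\end{bmatrix}
$$

satisfies $P\succeq(\frac32-\sqrt2)I$ on $[-1,1]^2$. Suppose that $P=S_1(x_1)+S_2(x_2)$ with PSD summands. Each difference $S_k(1)-S_k(-1)$ has eigenvalues $\pm2$, so $\operatorname{tr}S_k(1)+\operatorname{tr}S_k(-1)\ge4$. Adding these inequalities gives $\operatorname{tr}P(1,1)+\operatorname{tr}P(-1,-1)\ge8$. The left side equals $6$, a contradiction. ■

Our first result says that this example is the only obstruction. Call two nonadjacent variables *doubly linked* if they lie on a cycle of $\mathcal G$ whose other vertices are all rows.

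**Theorem 2.1.** *For a chordal graph $\mathcal G$, the following are equivalent.*

1. *No two variables are doubly linked.*
2. *Every $P$ with pattern $\mathcal G$ that is positive definite on $[-1,1]^n$ has a decomposition (2.2) with PSD matrix-valued functions $S_k$.*
3. *Every $P$ with pattern $\mathcal G$, degree at most $d$ and margin $\varepsilon$ has a decomposition (2.2) with $S_k\in\mathcal Q_\nu(\mathcal I_k)$ for $\nu=\lceil3d/\sqrt\varepsilon\,\rceil$.*

The proof is in Section 5.2. Condition 1 holds when all variables are adjacent, which is the setting of [2], and when $m=1$. It also covers patterns in which both $m$ and $n$ are large.

**Example 2.2.** Let $P$ be tridiagonal, with $\mathcal C_k=\mathcal I_k=\{k,k+1\}$ in (2.1). For $j\ge i+2$, the set $\{x_{i+1},y_{i+1}\}$ separates $x_i$ from $x_j$ and contains only one row. Hence no pair is doubly linked. For fixed $d$ and $\varepsilon$, Theorem 2.1 gives a certificate with $4(m-1)$ blocks whose order is independent of $m$. ■

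When condition 1 fails, a sparse SOS decomposition of $y^{\mathsf T}P(x)y$ on the cube in $(x,y)$ does not help. Its nonnegative summands would vanish at $y=0$, and their quadratic parts in $y$ would give (2.2).

### 2.3 Decomposition for arbitrary chordal patterns

For an integer $r\ge16$, define

$$
\mathcal A_r=\{0\}\cup\{\pm(1+1/r)^j:\ j=0,\dots,r^2\},\qquad \delta_r=\frac{256}{r^2}.
$$

Vectors with entries in this set of $2r^2+3$ numbers test semidefiniteness with an error that is independent of the dimension.

**Proposition 2.1.**

1. *Let $M$ be a symmetric $m\times m$ matrix and let $D$ be diagonal with $\sum_{j\ne i}|M_{ij}|\le D_i$. If $a^{\mathsf T}Ma\ge0$ for all $a\in\mathcal A_r^m$, then $M\succeq-\delta_rD$.*
2. *There is an absolute constant $c>0$ with the following property. For every set $\mathcal A$ of $N\ge1$ real numbers, there is a singular PSD matrix $M$ with a tree as its sparsity graph such that $a^{\mathsf T}Ma\ge(c/N)\,a^{\mathsf T}Da$ for all vectors $a$ with entries in $\mathcal A$. Here $D_i=\sum_j|M_{ij}|$.*

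By part 2, no test set of the same size as $\mathcal A_r$ improves on $\delta_r$ by more than a constant factor. Part 1 suggests the certificate

$$
a^{\mathsf T}\big(P(x)-\delta_rD\big)a=\sum_{k=1}^t\sigma_k(x_{\mathcal I_k};a_{\mathcal C_k})\qquad\forall a\in\mathcal A_r^m. \tag{2.3}
$$

It has one scalar polynomial $\sigma_k(\,\cdot\,;a_{\mathcal C_k})$ for each clique and each local test vector.

To allow general domains, let $\mathcal K_k\subseteq[-1,1]^{\mathcal I_k}$ be defined by finitely many polynomial inequalities $g_{kj}(x_{\mathcal I_k})\ge0$. Let $\mathcal M_k$ be the set of polynomials $s_0+\sum_jg_{kj}s_j$ with each $s_j$ SOS in $x_{\mathcal I_k}$. Put

$$
\mathcal K=\{x:\ x_{\mathcal I_k}\in\mathcal K_k\text{ for all }k\}.
$$

The constraints are *Archimedean* if each $\mathcal M_k$ contains $R-\|x_{\mathcal I_k}\|^2$ for some $R$. They are *consistent* if $\mathcal K$ is nonempty and projects onto each $\mathcal K_k$. Consistency holds, for instance, for the cube, and whenever all cliques share the same variables and the same nonempty constraint set.

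**Theorem 2.2.** *Let $P$ have a chordal pattern and a row bound $D$.*

1. *If (2.3) holds with every $\sigma_k$ nonnegative on $\mathcal K_k$, then $P\succeq0$ on $\mathcal K$.*
2. *Suppose that the constraints are Archimedean and consistent. If $P\succ0$ on $\mathcal K$, then for all large $r$ identity (2.3) holds with every $\sigma_k$ in $\mathcal M_k$.*
3. *Suppose that $\mathcal K=[-1,1]^n$ and that $P$ has degree at most $d$ and margin $\varepsilon$. Then (2.3) holds with every $\sigma_k$ in $\mathcal Q_\nu(\mathcal I_k)$ for*

$$
r=\lceil23/\sqrt\varepsilon\,\rceil,\qquad \nu=\lceil3d/\sqrt\varepsilon\,\rceil. \tag{2.4}
$$

The proofs of these two results are in Sections 5.3 and 5.4. The parameters in (2.4) do not depend on $m$, $n$ or the graph. In particular, a row or a variable may belong to arbitrarily many cliques.

## 3 Convex optimization with jointly sparse matrix inequalities

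Consider (1.1) with $\mathcal K=[-1,1]^n$. Assume that the matrices $P(\,\cdot\,,\lambda)$, $\lambda\in\Lambda$, have degree at most $d$, a common chordal pattern and a common row bound $D$. Let $B_\varepsilon$ be the optimal value obtained by replacing the matrix inequality with (2.3), using $\sigma_k\in\mathcal Q_\nu(\mathcal I_k)$ and the parameters (2.4).

**Theorem 3.1.** *For $0<\varepsilon\le1$, the constraint defining $B_\varepsilon$ has a semidefinite representation with $(m+n)(2d/\varepsilon)^{O(\omega)}$ auxiliary variables and equations, and with blocks of order at most $(\nu+1)^\omega$. If $B^*$ is finite and $P(\,\cdot\,,\lambda_0)$ has margin $\gamma\ge\varepsilon$ for some $\lambda_0\in\Lambda$, then*

$$
B^*\le B_\varepsilon\le B^*+\frac{\varepsilon}{\gamma}\big(b(\lambda_0)-B^*\big).
$$

*Proof.* Write $P-\delta_rD$ in the form (2.1) by assigning each monomial to a fixed clique. We claim that (2.3) is equivalent to the local equations

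$$
\sigma_k=a_{\mathcal C_k}^{\mathsf T}P_ka_{\mathcal C_k}+\sum_{l\sim k}h_{kl},\qquad h_{kl}=-h_{lk}.
$$

Here $l$ runs over the neighbours of $k$ in a clique tree, and $h_{kl}$ depends only on the variables and test entries that the two cliques share.

Summing the local equations gives (2.3). Conversely, (2.3) implies that at a leaf $k$ the difference $\sigma_k-a_{\mathcal C_k}^{\mathsf T}P_ka_{\mathcal C_k}$ does not depend on the vertices private to that leaf. This defines $h_{kl}$, and we remove the leaf and continue. There are at most $t(2r^2+3)^\omega$ local equations, each with at most $(2\nu+1)^\omega$ coefficients. This gives the size bound.

The inequality $B^*\le B_\varepsilon$ follows from Theorem 2.2(1). If $\lambda$ is feasible for (1.1), then the matrix at $(1-\varepsilon/\gamma)\lambda+(\varepsilon/\gamma)\lambda_0$ has margin $\varepsilon$. Theorem 2.2(3) and the convexity of $b$ give the upper bound. □

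**Example 3.1.** Let $f$ be a polynomial whose monomials are supported on the cliques of a chordal graph with clique size $\omega$. The pattern of $\nabla^2f$ is obtained by replacing each vertex with an adjacent row–variable pair. It is chordal with clique size $2\omega$. Thus convexity of $f$ on the cube can be imposed, to fixed relative accuracy and for fixed degree and $\omega$, by an SDP of size $O(n)$. ■

Small cliques in a chordal extension are not necessary for a linear-size formulation. The next result, proved in Section 5.6, applies for example to planar grids, whose chordal extensions have cliques of size at least $\sqrt{m+n}$.

**Corollary 3.1.** *Fix a graph $H$, a degree $d$ and $\varepsilon\in(0,1]$. Let $\mathcal G$ have no $H$ minor, without necessarily being chordal. For matrices $P$ of degree at most $d$ with pattern $\mathcal G$ and a given row bound $D$, there is a system of semidefinite constraints, affine in $P$, such that:*

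1. *feasibility implies $P\succeq0$ on $[-1,1]^n$, and margin $\varepsilon$ implies feasibility;*
2. *the total size is $O(m+n)$ and the blocks have order $O(1)$, with constants that depend only on $H$, $d$ and $\varepsilon$.*

## 4 Exact decompositions of correlatively sparse polynomials

Now let $f=\sum_\alpha f_\alpha x^\alpha$ be a scalar polynomial. We say that $f$ has pattern $\mathcal G$, a graph on the variables alone, if its monomials are supported on the maximal cliques $\mathcal I_1,\dots,\mathcal I_t$ of $\mathcal G$. Let $f^*=f(x^*)$ be its minimum on $[-1,1]^n$.

The sparse Schmüdgen-type relaxation of order $\nu$ (cf. [12]) maximizes $\gamma$ subject to $f-\gamma\in\sum_k\mathcal Q_\nu(\mathcal I_k)$. It is exact if

$$
f-f^*\in\sum_{k=1}^t\mathcal Q_\nu(\mathcal I_k). \tag{4.1}
$$

For the dense Putinar-type hierarchy, Nie [9] proved exactness at some finite order under standard optimality conditions, and quantitative bounds appear in [10]. Criteria for exactness of the sparse hierarchy are given in [11]. We ask whether the order must grow with $n$.

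Choose positive numbers $D_i\ge\sum_{\alpha:\alpha_i>0}|f_\alpha|$ and assume that, for some $\varepsilon\in(0,1]$,

$$
f(x)-f^*\ge\varepsilon\Big(\sum_{i:\,|x_i^*|<1}D_i(x_i-x_i^*)^2+\sum_{i:\,|x_i^*|=1}D_i|x_i-x_i^*|\Big)\quad\forall x\in[-1,1]^n. \tag{4.2}
$$

This is a quantitative form of uniqueness of the minimizer, second-order sufficiency and strict complementarity. It does not require convexity, and it allows exponentially many local minimizers.

**Theorem 4.1.**

1. *If $f$ has degree at most $d$, has a chordal pattern and satisfies (4.2), then (4.1) holds for some $\nu\le\exp(C/\sqrt\varepsilon)$. The constant $C$ depends only on $d$.*
2. *For each integer $L\ge1$, there is a cubic polynomial with a path as its pattern that satisfies (4.2) with $\varepsilon=1/(4320L^2)$ and for which (4.1) forces $\nu\ge2^L/(108L)$.*

The proof is in Section 5.5. For fixed $d$, $\omega$ and $\varepsilon$, an SDP of size $O(n)$ therefore has optimal value exactly $f^*$. The SDP is formed without knowing $x^*$. Chordality can again be replaced by an excluded minor.

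**Corollary 4.1.** *Fix $H$, $d$ and $\varepsilon$. For every graph $\mathcal G$ on $n$ variables with no $H$ minor, there are $O(n)$ sets $\mathcal I_k$ of size $O(1)$ and an order $\nu=O(1)$ such that (4.1) holds for every $f$ of degree at most $d$ that has pattern $\mathcal G$ and satisfies (4.2). The constants depend only on $H$, $d$ and $\varepsilon$.*

## 5 Proofs

### 5.1 Two standard tools

**Lemma 5.1.** *Let $F=\sum_kF_k$ be nonnegative on a product of compact sets, where $F_k$ is continuous and depends only on the coordinates in the $k$th maximal clique of a chordal graph. Then $F=\sum_ks_k$, where $s_k$ is continuous, nonnegative and depends on the same coordinates as $F_k$.*

*Proof.* For a leaf $k$ of a clique tree, let $\phi$ be the minimum of $F_k$ over the coordinates private to that leaf. Set $s_k=F_k-\phi$ and add $\phi$ to the neighbouring term. The remaining sum is a partial minimum of $F$, so it is nonnegative. Induction completes the proof. □

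The second tool is the Jackson kernel, used as in [12, 19]. Let $T_\alpha=\prod_jT_{\alpha_j}(x_j)$ be the Chebyshev basis, and let $\|p\|_T$ be the sum of the absolute Chebyshev coefficients of $p$. Every monomial is a convex combination of the $T_\alpha$, so $\|p\|_T\le\|p\|_1$.

**Lemma 5.2.** *For each $\nu\ge1$ there is a linear operator $\mathcal J$ on continuous functions on the cube, fixing constants and acting entrywise on matrices, with the following properties.*

1. *If $S$ is continuous, PSD and depends only on $x_{\mathcal I}$, then $\mathcal JS\in\mathcal Q_\nu(\mathcal I)$.*
2. *If $P$ has degree at most $d\le\nu/2$, then $P=\mathcal JP'$ for a polynomial matrix $P'$ with the same pattern, and $|P'_{ij}-P_{ij}|\le4d^2\nu^{-2}\|P_{ij}\|_T$ on the cube. In particular, $P'\succeq P-4d^2\nu^{-2}D$ on the cube for any row bound $D$.*

*Proof.* The Fejér–Korovkin kernel $1+2\sum_{j=1}^{2\nu}g_j\cos j\theta$ is nonnegative and has $g_1=\cos\frac{\pi}{2\nu+2}$. Since $1-\cos j\theta\le j^2(1-\cos\theta)$, we have $0\le1-g_j\le j^2(1-g_1)\le2j^2/\nu^2$.

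The polynomial $J(x,s)=1+2\sum_jg_jT_j(x)T_j(s)$ is nonnegative on $[-1,1]^2$, because it is an average of two values of this kernel. Define

$$
\mathcal JS(x)=\int\prod_jJ(x_j,s_j)\,S(s)\,d\mu(s),
$$

where $\mu$ is the product Chebyshev probability measure. In part 1, the factors with $j\notin\mathcal I$ integrate to one. What remains is the mean of a continuous family of elements of the finite-dimensional convex cone $\mathcal Q_\nu(\mathcal I)$, so it belongs to that cone.

For part 2, note that $\mathcal JT_\alpha=g_\alpha T_\alpha$ with $g_\alpha=\prod_jg_{\alpha_j}$ and $g_0=1$. If $|\alpha|\le d$, then $0\le1-g_\alpha\le2d^2/\nu^2\le\frac12$, and hence $0\le g_\alpha^{-1}-1\le4d^2/\nu^2$. Divide each Chebyshev coefficient of $P$ by $g_\alpha$ to obtain $P'$. The last assertion follows from diagonal dominance. □

### 5.2 Proof of Theorem 2.1

The implication $3\Rightarrow2$ follows from compactness of the cube.

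**Proof of $2\Rightarrow1$.** Suppose that $x_1$ and $x_2$ are doubly linked, and take a shortest cycle that shows this. Deleting the two variables leaves disjoint row paths $\Gamma_1$ and $\Gamma_2$. Let $i_s$ be the end of $\Gamma_s$ next to $x_1$, and let $j_s$ be the end next to $x_2$.

By minimality, no chord of the cycle meets $x_2$. Take a shortest path from $j_1$ to $j_2$ among the other vertices of the cycle. Together with $x_2$ it forms a chordless cycle, so $j_1$ and $j_2$ are adjacent. Therefore the form

$$
(\tfrac32+x_1)y_{i_1}^2+(\tfrac32-x_1)y_{i_2}^2+2x_2y_{j_1}y_{j_2}+\mu\sum_{\{i,j\}}(y_i-y_j)^2+\sum_{i\notin\Gamma_1\cup\Gamma_2}y_i^2
$$

has pattern $\mathcal G$, where the first sum runs over the edges of the two paths.

On vectors that are constant on each path and zero elsewhere, this form restricts to the matrix of Example 2.1. By compactness, it is positive definite on the cube for large $\mu$. No clique contains both $x_1$ and $x_2$. Restricting a decomposition (2.2) to these vectors, with all other variables set to zero, would thus contradict Example 2.1.

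**Proof of $1\Rightarrow3$.** We prove the following claim by induction on the number of vertices.

*Claim.* Under condition 1, every matrix (2.1) with continuous $P_k$ that is positive definite on the cube has a decomposition (2.2) with continuous PSD matrices $S_k$.

The claim implies condition 3. Indeed, the matrix $P'$ of Lemma 5.2 satisfies $P'\succeq\frac59\varepsilon D$, so we can decompose $P'$ and apply $\mathcal J$.

The claim is trivial if $\mathcal G$ is complete or has no rows. Otherwise, partition the vertices into a clique $\Sigma$ and nonempty sets $V_1,V_2$ with no edges between them. Let $\mathcal G_s$ be the graph induced on $V_s\cup\Sigma$, and let $R$ be the set of rows in $\Sigma$. Write $y^{\mathsf T}Py=p_1+p_2$, where $p_s$ is a sum of terms supported on cliques of $\mathcal G_s$.

Let $\phi_s(x_\Sigma,y_R)$ be the minimum of $p_s$ over the variables in $V_s$, which range over $[-1,1]$, and the rows in $V_s$, which range over $\mathbb R$. When $y_R=0$, the form $p_s$ is uniformly positive definite in its remaining rows. Hence the minimum is attained and $\phi_s$ is continuous. If $P\succeq\gamma I$ with $\gamma>0$, then $\phi_1+\phi_2\ge\gamma\|y_R\|^2$.

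Suppose that $\phi_1$ is a quadratic form in $y_R$ for each $x_\Sigma$. Its coefficients are continuous by polarization. Put $h=\phi_1-\frac\gamma2\|y_R\|^2$. Both $p_1-h$ and $p_2+h$ are at least $\frac\gamma2\|y_R\|^2$, and both are positive on nonzero vectors with $y_R=0$. They are therefore positive definite. The induced graphs $\mathcal G_s$ inherit chordality and condition 1, so induction applies. It remains to show that at least one of $\phi_1,\phi_2$ is quadratic.

Call a variable in $V_s$ *wide* if $\mathcal G_s$ contains two disjoint paths of rows from its neighbours to $R$. A path may consist of a single vertex. Suppose that both $V_1$ and $V_2$ contain a wide variable. Shorten all four paths so that they meet $R$ only at their ends. The two pairs of ends lie in a clique. Match common ends with themselves and join the other ends by edges. This produces a cycle that doubly links the two variables, which is impossible. We may thus assume that $V_1$ has no wide variable.

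Fix $x_\Sigma$. Rows of $\mathcal G_1$ that have no row path to $R$ contribute a separate positive definite form, so we set them to zero and discard them.

Among the remaining rows, say that $b$ *dominates* $i$ if every row path in $\mathcal G_1$ from $i$ to $R$ contains $b$. This is the usual dominator order, in which the dominators of each row form a chain. Call the maximal dominator of a row its *root*, and group the rows into classes by root. The classes have three properties.

- Every row of $R$ is a root.
- An edge between different classes joins two roots. Indeed, if $b\ne i$ dominates $i$, then $b$ dominates every row adjacent to $i$.
- A variable in $V_1$ is adjacent to at most one class. Indeed, it is not wide, so by Menger's theorem a single row dominates all its row neighbours.

It follows that $p_1=q+\sum_bq_b$, where $b$ runs over the roots. Here $q$ is a quadratic form in the roots that involves no variable of $V_1$. The term $q_b$ involves only the rows in the class of $b$ and a set of variables of $V_1$, and these sets are disjoint for different $b$.

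We can therefore minimize each $q_b$ separately over its variables and its non-root rows. The result is an even function of the single number $y_b$ that is homogeneous of degree two, so it equals $c_by_b^2$. Thus $\phi_1$ is the minimum of the quadratic form $q+\sum_bc_by_b^2$ over the roots outside $R$. A finite partial minimum of a quadratic form is quadratic. □

### 5.3 Proof of Proposition 2.1

**Part 1.** Let $L=r\log2$. Let $\psi(s)=\sin(\pi s/L)$ on $[0,L]$, and $\psi=0$ elsewhere. Let $a(s)$ be the element of $\mathcal A_r$ nearest to $e^s\psi(s)$, with ties broken downwards, and set $\chi(s)=e^{-s}a(s)$.

The largest element of $\mathcal A_r$ is at least $2^r=e^L$. Hence $|\chi-\psi|\le\psi/(2r)$ wherever $e^s\psi\ge1$. At the other points of $[0,L]$ we have $|\chi-\psi|\le\psi\le\min\{\pi s/L,e^{-s}\}$, so $|\chi-\psi|^2\le\pi se^{-s}/L$. In $L^2(\mathbb R)$ we have $\|\psi\|^2=L/2$, and therefore

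$$
\eta^2:=\frac{\|\chi-\psi\|^2}{\|\psi\|^2}\le\frac1{4r^2}+\frac{2\pi}{L^2}<1 .
$$

Let $\hat\chi$ and $\hat\psi$ be the normalized functions. Then $\|\hat\chi-\hat\psi\|\le2\eta$ and $\|\hat\psi(\cdot+\tau)-\hat\psi\|\le|\tau|\,\|\hat\psi'\|=\pi|\tau|/L$. The autocorrelation $\kappa(\tau)=\langle\hat\chi(\cdot+\tau),\hat\chi\rangle$ thus satisfies

$$
0\le1-\kappa(\tau)\le\frac12\Big(4\eta+\frac{\pi|\tau|}L\Big)^2\le\Big(16\eta^2+\frac{2\pi^2}{L^2}\Big)\cosh\tau\le\delta_r\cosh\tau. \tag{5.1}
$$

We used $\tau^2\le2\cosh\tau$ and $4+(32\pi+2\pi^2)/(\log2)^2<256$.

By continuity, it suffices to consider $y\in\mathbb R^m$ with no zero entries. Put $\tau_{ij}=\log|y_i/y_j|$ and $a_i(s)=\operatorname{sign}(y_i)\,a(s+\log|y_i|)\in\mathcal A_r$. Since $e^{-s}a_i(s)=y_i\chi(s+\log|y_i|)$, the hypothesis gives

$$
0\le\frac1{\|\chi\|^2}\int e^{-2s}\sum_{i,j}M_{ij}a_i(s)a_j(s)\,ds=\sum_{i,j}M_{ij}y_iy_j\kappa(\tau_{ij}).
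$$

Now $\kappa(0)=1$ and

$$
|y_iy_j|\cosh\tau_{ij}=\tfrac12(y_i^2+y_j^2). \tag{5.2}
$$

By (5.1), the last sum differs from $y^{\mathsf T}My$ by at most $\frac12\delta_r\sum_{i\ne j}|M_{ij}|(y_i^2+y_j^2)\le\delta_r\,y^{\mathsf T}Dy$. Hence $M\succeq-\delta_rD$.

**Part 2.** Let $\ell=\lceil\sqrt N\rceil$. Take coordinates $y_j$ and $y_{jl}$ for $1\le j\le7\ell$ and $1\le l\le\ell$. Write $b_j=2^{-j}y_j$ and $b_{jl}=2^{-j}y_{jl}$, and define

$$
W=y^{\mathsf T}My=\sum_{j<7\ell}(b_{j+1}-b_j)^2+\frac1\ell\sum_{j,l}\big(b_{jl}-(1+l/\ell)b_j\big)^2 .
$$

The matrix $M$ is PSD and singular, and its graph is a tree. Suppose that all entries of $y$ lie in $\mathcal A$, and let $\mu=\min_jb_j^2$. We show that $\mu\le16\ell W$.

This is clear if $|b_{j+1}-b_j|\ge|b_j|/4$ for some $j$. Otherwise $y_{j+1}/y_j>3/2$ for all $j$. Each element of $\mathcal A$ then lies between $y_j$ and $3y_j$ for at most three indices $j$. So at most $6N/\ell\le6\ell$ of these intervals contain $\ell/2$ or more elements of $\mathcal A$.

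For each of the remaining indices, of which there are at least $\ell$, consider the $\ell$ open intervals of radius $|y_j|/(2\ell)$ centred at the points $(1+l/\ell)y_j$. They are disjoint and lie between $y_j$ and $3y_j$, so at least half of them miss $\mathcal A$. Such an index contributes at least $\mu/(8\ell^2)$ to $W$. Hence $\mu\le8\ell W$.

The Cauchy–Schwarz inequality now gives $b_j^2\le2\mu+14\ell W\le46\ell W$ for all $j$. The absolute row sums of $M$ are at most $11\cdot4^{-j}$ for row $j$ and $3\cdot4^{-j}/\ell$ for row $jl$. Also $\ell^{-1}\sum_{j,l}b_{jl}^2\le2W+8\sum_jb_j^2$. Therefore $y^{\mathsf T}Dy\le35\sum_jb_j^2+6W=O(\ell^2W)=O(NW)$. □

### 5.4 Proof of Theorem 2.2

**Part 1.** For $x\in\mathcal K$, apply Proposition 2.1(1) to $M=P(x)-\delta_rD$.

**Part 2.** Take $r$ so large that $P-\delta_rD\succ0$ on $\mathcal K$. The left side of (2.3) is then a sum $F=\sum_kF_k(x_{\mathcal I_k};a_{\mathcal C_k})$ of polynomials in $x$ with two properties: $F_k(\,\cdot\,;0)=0$, and $F>0$ on $\mathcal K$ whenever $a\ne0$.

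We show by induction on $t$ that every such sum equals $\sum_k\sigma_k$, where $\sigma_k(\,\cdot\,;0)=0$ and $\sigma_k>0$ on $\mathcal K_k$ whenever $a_{\mathcal C_k}\ne0$. This suffices, since by Putinar's theorem [23] an Archimedean module $\mathcal M_k$ contains every polynomial that is positive on $\mathcal K_k$.

The case $t=1$ is immediate. Otherwise let $t$ be a leaf of a clique tree, and let $\Sigma$ be its intersection with its neighbour. Put $F'=F-F_t$, and let $\mathcal K'$ be the set defined by the other cliques in their own variables. By consistency, $\mathcal K_t$ and $\mathcal K'$ have the same projection $\mathcal K_\Sigma$ onto the variables of $\Sigma$. Points of these two sets that agree on $\Sigma$ combine to give a point of $\mathcal K$.

For fixed $(x_\Sigma,a_\Sigma)$, let $\phi$ and $\phi'$ be the minima of $F_t$ and $F'$ over their other test entries and over the corresponding fibres of $\mathcal K_t$ and $\mathcal K'$. These functions are finite and lower semicontinuous on $\mathcal K_\Sigma$. If $a_\Sigma\ne0$, then $\phi+\phi'>0$.

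Fix $a_\Sigma\ne0$. Near each point of $\mathcal K_\Sigma$, some constant lies strictly between $-\phi'$ and $\phi$. A partition of unity gives a continuous function with the same property on all of $\mathcal K_\Sigma$. Both gaps have positive minima, by lower semicontinuity and compactness. The Weierstrass theorem then gives a polynomial $h(\,\cdot\,;a_\Sigma)$ with $-\phi'<h<\phi$. Set $h(\,\cdot\,;0)=0$.

Both $\sigma_t:=F_t-h$ and $F'+h$ are positive whenever their own test vectors are nonzero. For $a_\Sigma\ne0$ this holds by construction. For $a_\Sigma=0$, extend the test vector by zero, extend $x$ to a point of $\mathcal K$, and use $F>0$. The remaining constraints are consistent, so the induction hypothesis applies to $F'+h$.

**Part 3.** Let $P'$ be as in Lemma 5.2. By (2.4), $\delta_r\le\varepsilon/2$ and $4d^2/\nu^2\le\varepsilon/2$. Hence $a^{\mathsf T}(P'(x)-\delta_rD)a\ge0$ on $[-1,1]^n\times\mathcal A_r^m$. Split this function using Lemma 5.1, and then apply $\mathcal J$ in the variables $x$. The result is (2.3). □

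### 5.5 Proof of Theorem 4.1

Call a box $X=\prod_iX_i$ *centred* if each $X_i\subseteq[-1,1]$ is a closed interval of length at least one with $0$ in its interior. Define the cones $\mathcal Q_\nu$ on $X$ by rescaling each $X_i$ affinely to $[-1,1]$. In this subsection, $C$ and $c$ denote constants that depend only on $d$. The following lemma is proved in Appendix A.

**Lemma 5.3.** *Let $X$ be a centred box of dimension at most $d$. Let $e$ be a polynomial of degree at most $N\ge2$ in each variable, with $|e(z)|\le\|z\|^2$ on $X$. Then $3\|z\|^2+e\in\mathcal Q_\nu$ for some $\nu\le N^C$.*

The main step is the case of a minimizer at the origin.

**Proposition 5.1.** *Let $F=\sum_{2\le|\alpha|\le d}F_\alpha z^\alpha$ have a chordal pattern, and let $\sum_{\alpha:\alpha_i>0}|F_\alpha|\le D_i$. Suppose that $F\ge\varepsilon\sum_iD_iz_i^2$ on a centred box $X$, where $0<\varepsilon\le1$. Then $F\in\sum_k\mathcal Q_\nu(\mathcal I_k)$ for some $\nu\le\exp(C/\sqrt\varepsilon)$.*

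*Proof.* We split each coordinate into a large part and a small part. The large parts are handled by Lemma 5.1, and the small parts by chordal decomposition of the Hessian at the origin.

*Step 1: splitting by magnitude.* Fix $\eta\in(0,1)$, and put $L=\eta^{-1/2}$ and $\rho=\eta e^{-L}$. Let $\theta(s)$ equal $0$ for $|s|\le\rho$, equal $\pi/2$ for $|s|\ge\eta$, and be affine in $\log|s|$ in between. Define

$$
u(s)=s\sin\theta(s),\qquad v(s)=s\cos\theta(s).
$$

We apply these maps to $z$ coordinatewise and write $\|z\|_\alpha^2=\sum_{i:\alpha_i>0}z_i^2$. Then

$$
\big|z^\alpha-u(z)^\alpha-\mathbf 1_{|\alpha|=2}\,v(z)^\alpha\big|\le2\eta\|z\|_\alpha^2\qquad(|\alpha|\ge2). \tag{5.3}
$$

To see this for $z^\alpha=z_iz_j\ne0$, put $\tau=\log|z_i/z_j|$. The left side equals $|z_iz_j|\,\big(1-\cos(\theta(z_i)-\theta(z_j))\big)$, which is at most $\frac{\pi^2}8\eta\tau^2|z_iz_j|$. Now use $\tau^2\le2\cosh\tau$ and (5.2).

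For $|\alpha|\ge3$, the left side vanishes unless $|z_i|<\eta$ for some $i$ in the support of $\alpha$. In that case it is at most $|z^\alpha|\le\eta\|z\|_\alpha^2$.

*Step 2: polynomial approximation.* The functions

$$
\cos\theta(s),\qquad\zeta(s)=1/\max\{s^2,\rho^2\},\qquad u(s)^j/s^2\quad(1\le j\le d)
$$

have Lipschitz constants at most $C\rho^{-3}$. The last ones are understood to vanish at $s=0$. Let $B$ be the Bernstein operator of degree $N$ on $X_i$. For $N=\lceil C^2\eta^{-2}\rho^{-6}\rceil$, it approximates each of these functions to within $\eta$. Define

$$
\tilde v_i(z_i)=z_i\,B[\cos\theta](z_i),\qquad
\mathcal T_ig(z_i)=g(0)+(1-\eta)z_i^2\,B\Big[\frac{g(u(s))-g(0)}{s^2}\Big](z_i).
$$

The quotient is taken to be zero for $|s|\le\rho$.

The polynomial $\mathcal T_ig$ is a finite combination of values of $g$ at points of $X_i$. Its weights are polynomials of degree at most $N+2$ that sum to one. They are nonnegative on $X_i$. This is clear except for the weight of $g(0)$, which is at least

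$$
1-(1-\eta)z_i^2B[\zeta](z_i)\ge1-(1-\eta)(1+\eta)\ge0 .
$$

Moreover, for $1\le j\le d$,

$$
|\tilde v_i(z_i)-v(z_i)|\le\eta|z_i|,\qquad\big|\mathcal T_i[s^j](z_i)-u(z_i)^j\big|\le2\eta|z_i|^{\min\{j,2\}} .
$$

Let $\mathcal T$ be the tensor product of the operators $\mathcal T_i$. For $2\le|\alpha|\le d$, define

$$
e_\alpha=z^\alpha-\mathcal T[z^\alpha]-\mathbf 1_{|\alpha|=2}\,\tilde v(z)^\alpha .
$$

This polynomial involves only the variables in the support of $\alpha$, and has degree at most $2N+2$ in each. Since $\sum_i\min\{\alpha_i,2\}\ge2$, the preceding estimates and (5.3) give

$$
|e_\alpha|\le c\eta\|z\|_\alpha^2\quad\text{on }X \tag{5.4}
$$

for some $c\ge1$. We now fix $\eta=\varepsilon/(6c)$.

*Step 3: the certificate.* Put $G=F-\varepsilon\sum_iD_iz_i^2=\sum_\alpha G_\alpha z^\alpha$, and let $G^{(2)}$ be its quadratic part. Then $G\ge0$ on $X$ and $\sum_{\alpha:\alpha_i>0}|G_\alpha|\le2D_i$. By the definition of $e_\alpha$,

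$$
F=\mathcal TG+G^{(2)}(\tilde v(z))+\sum_\alpha\Big(3c\eta|G_\alpha|\,\|z\|_\alpha^2+G_\alpha e_\alpha\Big)+\sum_i\Big(\varepsilon D_i-3c\eta\sum_{\alpha:\alpha_i>0}|G_\alpha|\Big)z_i^2 .
$$

Each of the four terms has a sparse certificate.

- By Lemma 5.1, $G$ is a sum of nonnegative functions $s_k(z_{\mathcal I_k})$. Since every $\mathcal T_i$ fixes constants, $\mathcal Ts_k$ depends only on $z_{\mathcal I_k}$. It is a nonnegative combination of products of the univariate weights.
- The form $G^{(2)}$ is PSD, because $G$ has a minimum at the interior point $0$. By [3], a PSD matrix with a chordal pattern is a sum of PSD matrices supported on its maximal cliques. Hence $G^{(2)}(\tilde v(z))$ is a sum of squares of polynomials in clique variables.
- Each summand of the third term is covered by (5.4) and Lemma 5.3.
- The coefficients in the last term are nonnegative by the choice of $\eta$.

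All degrees are at most $N^C$, and $\log N=O(\varepsilon^{-1/2})$. □

**Proof of Theorem 4.1(1).** Substitute $x_i=x_i^*+2z_i$ if $|x_i^*|<1$. If $|x_i^*|=1$, substitute $x_i=x_i^*(1-2z_i^2)$ with $z_i\in[-1,1]$. Then $z$ ranges over a centred box.

The polynomial $F(z)=f(x)-f^*$ has degree at most $2d$ and the same pattern as $f$. It has no constant or linear part, since it attains its minimum value zero at the origin. Each substituted expression has coefficient sum at most $3$. Therefore Proposition 5.1 applies with weights $3^dD_i$ and constant $3^{-d}\varepsilon$.

To return to $x$, average the certificate over the signs of those $z_i$ with $|x_i^*|=1$. This leaves $F$ unchanged. Each square becomes a sum of squares of polynomials in $x$, multiplied by products of factors $z_i^2=(1-x_i^*x_i)/2$. These factors and the generators $1-z_i^2=(1+x_i^*x_i)/2$ are nonnegative for $x_i\in[-1,1]$. The observation at the end of Section 2.1 gives (4.1).

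**Proof of Theorem 4.1(2).** Take variables $x_0,\dots,x_{2L}$ and put $b_j=2^{\min\{j,2L-j\}}x_j$. Let $f=f_-+f_+$, where

$$
f_-=\sum_{j=0}^{L-1}(b_{j+1}-b_j)^2+\frac{b_0^2+2b_0^3}{36L},\qquad
f_+=\sum_{j=L}^{2L-1}(b_{j+1}-b_j)^2+\frac{b_{2L}^2-2b_{2L}^3}{36L}.
$$

We first check (4.2). Write $W=\sum_j(b_{j+1}-b_j)^2$, $\Delta=b_0-b_{2L}$ and $R^2=b_0^2+b_{2L}^2\le2$. Then $\Delta^2\le2LW$ and

$$
2|b_0^3-b_{2L}^3|\le3|\Delta|R^2\le3\sqrt2\,|\Delta|R\le9\Delta^2+R^2/2 .
$$

Hence $f\ge W/2+R^2/(72L)$, and so $b_j^2\le2R^2+4LW\le144Lf$ for every $j$. We may take $D_j=10\cdot4^{\min\{j,2L-j\}}$. Then $\sum_jD_jx_j^2=10\sum_jb_j^2\le4320L^2f$, which is (4.2) with $x^*=0$.

Now suppose that $f=\sum_{j=0}^{2L-1}\sigma_j(x_j,x_{j+1})$ with $\sigma_j\in\mathcal Q_\nu$. The polynomial

$$
h=\sum_{j<L}\sigma_j-f_-=f_+-\sum_{j\ge L}\sigma_j
$$

depends only on $x_L$ and satisfies $-f_-\le h\le f_+$ on the cube. Setting the other variables to zero gives $|h|\le b_L^2$. Thus $h=b_L^2\,q(x_L)$, where $q$ is a polynomial of degree at most $2\nu$ with $|q|\le1$ on $[-1,1]$.

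Taking $b_0=\dots=b_L=-1$ gives $q(-2^{-L})\ge1/(36L)$. Taking $b_L=\dots=b_{2L}=1$ gives $q(2^{-L})\le-1/(36L)$. So $|q'|\ge2^L/(36L)$ at some point of $[-\frac12,\frac12]$. Bernstein's inequality gives $|q'|\le3\nu$ on that interval, and the bound on $\nu$ follows. □

### 5.6 Proof of Corollaries 3.1 and 4.1

We use a theorem of DeVos et al. [24]. For every graph $H$ and integer $L\ge2$ there is a number $\omega$ with the following property: the vertices of any graph with no $H$ minor can be partitioned into $L$ classes so that deleting any one class leaves a graph of treewidth less than $\omega$. Each of these $L$ graphs then has a chordal extension with cliques of size at most $\omega$.

For Corollary 3.1, take $L=\lceil4(d+2)/\varepsilon\rceil$. Each monomial of $y^{\mathsf T}Py$ meets some number $j\le d+2$ of classes. Divide its coefficient by $1-j/L$, and call the resulting matrix $P'$. Let $P^{(l)}$ be obtained from $P'$ by setting the rows, columns and variables in class $l$ to zero. The map $P\mapsto P^{(l)}$ is linear, and

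$$
P=\frac1L\sum_{l=1}^LP^{(l)} .
$$

Each coefficient has changed by a relative amount at most $\varepsilon/2$, so $2D$ is a row bound for $P'$. Impose the constraint of Theorem 3.1, with accuracy $\varepsilon/4$, on the retained rows of each $P^{(l)}$. Feasibility implies $P\succeq0$. Conversely, if $P$ has margin $\varepsilon$, then $P'\succeq\frac\varepsilon4(2D)$ on the cube. The restrictions $P^{(l)}$ inherit this inequality on their retained rows, so the system is feasible.

For Corollary 4.1, form the polynomial $F(z)$ as in the proof of Theorem 4.1(1), and put $\varepsilon'=3^{-d}\varepsilon$. Rescale its coefficients in the same way, with $L=\lceil4(d+2)/\varepsilon'\rceil$. Since $|z^\alpha|\le\|z\|_\alpha^2$ for $|\alpha|\ge2$, each restriction $F^{(l)}$ satisfies the hypotheses of Proposition 5.1 with weights $2\cdot3^dD_i$ and constant $\varepsilon'/4$. Average the $L$ certificates and return to $x$ as before. The sets $\mathcal I_k$ are the maximal cliques of the $L$ chordal extensions, and they do not depend on $f$. □

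## 6 Conclusion

Sparsity in the rows and in the variables of a polynomial matrix inequality can be exploited together. On the cube, the direct decomposition into SOS matrices is complete precisely for the chordal patterns without doubly linked variables. For all other chordal patterns, a finite set of test values restores completeness. At fixed degree, clique size and relative margin, both certificates have linear size. Splitting coordinates by magnitude also gives exact sparse certificates of dimension-free order for polynomials that satisfy the growth condition (4.2).

These are complexity results. The constants are large, the SDP sizes are exponential in the clique size, and we have not tested the formulations numerically. The size-independent bounds are proved only on the cube, and Theorem 4.1 uses products of the box constraints within each clique. It would be useful to identify other domains on which such bounds hold. The example in Theorem 4.1(2) has weights $D_i$ of very different magnitudes, so smaller orders may suffice when the weights are comparable.

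## Appendix A. Proof of Lemma 5.3

Taylor's formula gives $e=z^{\mathsf T}E(z)z$, where $E(z)=\int_0^1(1-s)\nabla^2e(sz)\,ds$ is a polynomial matrix. Since $0$ is an interior point of $X$, the hypothesis implies $\|E(0)\|\le1$. Markov's inequality bounds the third derivatives of $e$ on $X$ by $8dN^6$. Hence $\|E(z)\|\le1+CN^6\|z\|$ on $X$.

For a positive integer $M$, let $w=(1-\|z\|^2/d)^M$. Then $0\le w\le1$ on $X$, and $\|z\|^2$ divides $1-w$. The polynomial matrix

$$
E'=wE+\frac{1-w}{\|z\|^2}\,e\,I
$$

also satisfies $z^{\mathsf T}E'z=e$. Since $w\|z\|\le\sqrt{d/M}$, we have $\|E'\|\le1+CN^6\sqrt{d/M}$. This is at most $2$ for a suitable $M=O(N^{12})$.

Therefore $I\preceq3I+E'\preceq5I$ on $X$, and this matrix has total degree $N'=O(N^{12})$. After rescaling $X$ to the cube, each entry has Chebyshev norm at most $5\cdot2^d(N'+1)^d$. For some $\nu\le N^C$, Lemma 5.2(2) then writes $3I+E'$ as the image under $\mathcal J$ of a matrix that is PSD on the cube. By Lemma 5.2(1), $3I+E'\in\mathcal Q_\nu$. Multiplying by $z^{\mathsf T}$ on the left and $z$ on the right gives $3\|z\|^2+e\in\mathcal Q_{\nu+1}$. □
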